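\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Prop}[Theo]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Theo]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Boundary Controllability of the Boussinesq Equation\\
with Variable Coefficients:\\ a Proof without Spectral Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We give a short proof of the controllability
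theorems of Ben Amara and Bouzidi for the system
\[
\left\{\begin{array}{ll}
\rho y_{tt}=-(\si y_{xx})_{xx}+(qy_x)_x-(y^2)_{xx},&t>0,\ x\in(0,l),\\
y(t,0)=y_{xx}(t,0)=y(t,l)=0,\quad \si(l)y_{xx}(t,l)=u(t),&t>0.
\end{array}\right.
\]
In every time $T>0$, the linearized system is exactly controllable in
$H^1_0\times H^{-1}$ by $L^2$ controls, and the nonlinear system can be
steered by $H^1$ controls between small states of $H^3\times H^1_0$ that
satisfy the homogeneous boundary conditions. The spectral facts behind these
results come from two elementary estimates at $x=l$, one for the quotient and
one for the product of the shear force and the slope. The proof only requires
$\rho,\si$ to be positive and Lipschitz on $[0,l]$, and $q$ to be nonnegative
and bounded.

\section{Introduction}
Fix a length $l>0$ and a time $T>0$. The ``good'' Boussinesq equation
\[
y_{tt}+y_{xxxx}-y_{xx}+(y^2)_{xx}=0,\qquad (t,x)\in(0,T)\times(0,l),
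\]
is the linearly stable form of Boussinesq's model for long water waves. Its
linear part describes a beam under tension. Lions \cite{Li} controlled this
linear part in large time by two boundary controls. Cr\'epeau \cite{C} showed
that the bending moment at one end suffices, in arbitrarily short time, and
deduced a local result for the nonlinear equation.

Ben Amara and Bouzidi \cite{BB} extended these results to the nonuniform
problem
\begin{equation}\label{NL}
\left\{\begin{array}{l}
\rho(x)y_{tt}=-(\si(x)y_{xx})_{xx}+(q(x)y_x)_x-(y^2)_{xx},\\
y(t,0)=y_{xx}(t,0)=y(t,l)=0,\quad \si(l)y_{xx}(t,l)=u(t),\\
y(0,\cdot)=y^0,\quad y_t(0,\cdot)=y^1,
\end{array}\right.
\end{equation}
with positive $\rho,\si\in H^3(0,l)$ and nonnegative $q\in H^1(0,l)$. Their
main theorem \cite[Theorem 4.4]{BB} says that the linearized problem, in which
$(y^2)_{xx}$ is dropped, is exactly controllable in $H^1_0\times H^{-1}$ for
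every $T>0$, with $u\in L^2(0,T)$.\footnote{In that statement the two spaces
are printed in the opposite order. The introduction and Propositions 4.1 and
4.3 of \cite{BB} show that $H^1_0\times H^{-1}$ is meant.} Local
controllability of \eqref{NL} is then derived from it \cite[Theorem 5.1]{BB}.
Most of their work concerns the eigenvalues $\la_n$ and the eigenfunctions
$\Phi_n$. A change of variables and a sign lemma of Leighton and Nehari
\cite{LN} show that $\la_n$ is simple and $\Phi_n'(l)\neq0$. Asymptotic
integration of the fourth-order equation, a characteristic equation and
Rouch\'e's theorem then give expansions of $\la_n$, $\Phi_n$ and $\Phi_n'$.
Ammari and Bouzidi \cite{AB} take a similar route for a biharmonic
Schr\"odinger equation. For clamped plates with rough coefficients, Ervedoza,
Imba, Mercado and Osses \cite{EIMO} use instead space-time multipliers and a
compactness-uniqueness argument, under a one-sided condition on the
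coefficient.

We prove both theorems of \cite{BB} without any asymptotic expansion. Our
standing assumption, weaker than theirs, is
\begin{equation}\label{H}
\rho,\si\in W^{1,\infty}(0,l),\quad q\in L^\infty(0,l),\qquad
\min_{[0,l]}\rho>0,\quad \min_{[0,l]}\si>0,\quad q\geq0 .
\end{equation}
The idea is to compare the slope $v'(l)$ with the shear force $Sv(l)$, where
$Sv=(\si v'')'-qv'$. The eigenvalue equation is a first-order system with
nonnegative coefficients, and this forces the \emph{quotient}
$-S\Phi_n(l)/\Phi_n'(l)$ to be of size $\la_n^{1/2}$. Integration by parts
shows that the \emph{product} $-\Phi_n'(l)S\Phi_n(l)$ is of size $\la_n$.
Hence $|\Phi_n'(l)|$ is of size $\la_n^{1/4}$. The product estimate also gives
the spectral gap, when it is applied to the combination of $\Phi_{n-1}$ and
$\Phi_n$ whose slope vanishes at $l$. From there we conclude, as \cite{BB}
does, by the classical inequality of Ingham and Haraux. Apart from that
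inequality we use only standard functional analysis. In particular, the
well-posedness of the controlled problem and the existence of $H^1$ controls,
for which \cite{BB} refers to \cite{C}, are proved here. We do not recover the
expansions of $\la_n$ and $\Phi_n$, which controllability does not require.

The ingredients have well-known origins. The quotient estimate is a
quantitative form of the propagation of signs in \cite[Lemma 2.1]{LN} (see
\cite[Lemma 3.2]{AB} for a version with $q$). It uses the observation,
familiar from Birkhoff \cite{Bi}, that a positive matrix sends nonnegative
vectors to vectors with comparable entries. The product estimate is an
identity of Rellich type \cite{Re}, with the exponential weight that is usual
in one dimension. Hassell and Tao \cite{HT} used such identities to bound
boundary values of Laplace eigenfunctions, and applying them to approximate
eigenfunctions is in the spirit of resolvent tests for observability
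\cite{M}. The moment method, differentiation in time to obtain regular
controls (compare \cite{EZ}) and the fixed point scheme \cite{Ro,C} are
standard. Our contribution is the way the two estimates combine to replace the
spectral analysis of \cite{BB}.

Section 2 fixes the functional setting, and Section 3 contains the two
estimates. The linear theorem is proved in Section 4 and the nonlinear one in
Section 5.

\section{Operator Framework and Weak Solutions}
States and controls are real-valued. Function spaces are taken over $(0,l)$
unless another interval is shown. We write $\|\cdot\|$ for the norm of
$L^2_\rho=L^2(\rho\,dx)$ and $\langle\cdot,\cdot\rangle$ for the pairing of
$H^{-1}$ with $H^1_0$. Positive constants $c,C$ depend only on $l,T,\rho,\si,q$,
and $X\asymp Y$ means $cY\leq X\leq CY$. By \eqref{H}, multiplication by
$\rho$ or $\si$ is an automorphism of $H^1$, $H^1_0$ and $H^{-1}$. Let
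\[
\cV=H^2\cap H^1_0,\qquad \cH=\{v\in H^3:\ v(0)=v''(0)=v(l)=0\},
\]
and for $v\in\cH$ put
\[
Sv=(\si v'')'-qv'\in L^2,\qquad \cA v=\rho^{-1}(Sv)'\in H^{-1},\qquad
\cB v=\si(l)v''(l).
\]
The form $a(v,w)=\int_0^l(\si v''w''+qv'w')\,dx$ is coercive on $\cV$, and
integration by parts gives
\begin{equation}\label{green}
\langle\rho\cA v,w\rangle=a(v,w)-w'(l)\,\cB v,\qquad v\in\cH,\ w\in\cV .
\end{equation}

\begin{Lem}\label{ell}
The map $(\cA,\cB):\cH\to H^{-1}\times\R$ is an isomorphism.
\end{Lem}
\begin{proof}
If $q=0$, it is inverted by solving two second-order Dirichlet problems, first
for $\si v''\in H^1$ and then for $v$. The term $v\mapsto(qv')'$ is compact
from $\cH$ to $H^{-1}$, so by the Fredholm alternative only injectivity
remains. It follows from \eqref{green} with $w=v$.
\end{proof}

Since $\cV$ is dense and compactly embedded in $L^2_\rho$, there are numbers
$0<\la_1\leq\la_2\leq\dots\to\infty$ and an orthonormal basis
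$(\Phi_n)_{n\geq1}\subset\cV$ of $L^2_\rho$ such that
$a(\Phi_n,w)=\la_n\langle\rho\Phi_n,w\rangle$ for $w\in\cV$. By \eqref{green},
the solution $v\in\cH$ of $\cA v=\la_n\Phi_n$, $\cB v=0$ satisfies
$a(v-\Phi_n,\cdot)=0$, so it equals $\Phi_n$. Thus
\begin{equation}\label{reg}
\Phi_n\in\cH,\qquad \cA\Phi_n=\la_n\Phi_n,\qquad \si\Phi_n''\in H^1_0,\qquad
S\Phi_n\in H^1 .
\end{equation}
We shall write
\[
\mu_n=\la_n^{1/4},\qquad \om_n=\la_n^{1/2},\qquad b_n=\Phi_n'(l),\qquad
v_n=\langle\rho v,\Phi_n\rangle\quad(v\in H^{-1}).
\]
With $w=\Phi_n$, formula \eqref{green} becomes
\begin{equation}\label{greenn}
(\cA v)_n=\la_nv_n-b_n\,\cB v,\qquad v\in\cH .
\end{equation}

For a positive definite self-adjoint operator $\Lambda$ in a Hilbert space
$E$, the domain $D(\Lambda^{1/2})$ is the interpolation space
$[D(\Lambda),E]_{1/2}$, which is unaffected by passing to equivalent norms
\cite[Chapter 1]{LM}. The operator $\Phi_n\mapsto\om_n\Phi_n$ in $L^2_\rho$
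and the Dirichlet operator $-d^2/dx^2$ in $L^2$ both have domain $\cV$, so
their square roots both have domain $H^1_0$. Hence $v\mapsto(\mu_nv_n)$ is an
isomorphism from $H^1_0$ onto real $\ell^2$. By duality, so is
$w\mapsto(\mu_n^{-1}w_n)$ from $H^{-1}$. Therefore
\begin{equation}\label{iso}
(v,w)\longmapsto(\mu_n^{-1}w_n+i\mu_nv_n)_{n\geq1}
\end{equation}
is a real-linear isomorphism from $H^1_0\times H^{-1}$ onto complex $\ell^2$.

For $u\in L^2(0,T)$ and $f\in C([0,T];H^{-1})$, consider the problem
\begin{equation}\label{L}
\left\{\begin{array}{l}
\rho y_{tt}=-(\si y_{xx})_{xx}+(qy_x)_x+\rho f,\\
y(t,0)=y_{xx}(t,0)=y(t,l)=0,\quad \si(l)y_{xx}(t,l)=u(t),\\
y(0,\cdot)=y^0,\quad y_t(0,\cdot)=y^1.
\end{array}\right.
\end{equation}
The linearization of \eqref{NL} is the case $f=0$. For regular $y$ the
equations read $y_{tt}+\cA y=f$, $\cB y=u$. In accordance with \eqref{greenn},
a \emph{weak solution} is a function
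$y\in C([0,T];H^1_0)\cap C^1([0,T];H^{-1})$ that takes the initial values and
satisfies
\begin{equation}\label{modes}
\ddot y_n+\la_ny_n=b_nu+f_n\quad\text{in }\mathcal D'(0,T),\qquad n\geq1 .
\end{equation}
This is the usual solution by transposition (see Remark \ref{obs}). If $z(t)$
is the image of $(y(t),y_t(t))$ under \eqref{iso}, then \eqref{modes} is
equivalent to
\begin{equation}\label{duh}
e^{-i\om_nt}z_n(t)=z_n(0)+\frac{b_n}{\mu_n}\int_0^te^{-i\om_ns}u(s)\,ds
+\int_0^te^{-i\om_ns}\frac{f_n(s)}{\mu_n}\,ds .
\end{equation}
So a weak solution is unique, and it exists as soon as the right-hand side
belongs to $C([0,T];\ell^2)$. The last term always does, and its $\ell^2$ norm
is at most $C\int_0^t\|f(s)\|_{H^{-1}}ds$.

\section{Spectral Analysis}
The following theorem contains all that we need about the spectrum.

\begin{Theo}\label{spec}
Under assumption \eqref{H}, the eigenvalues $\la_n$ are simple, and
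\[
|b_n|\asymp\mu_n\quad(n\geq1),\qquad\qquad
\om_n-\om_{n-1}\geq c\mu_n\quad(n\geq2).
\]
\end{Theo}

It rests on two lemmas. The first one bounds the quotient of the shear force
and the slope.

\begin{Lem}\label{quot}
If $\phi$ is an eigenfunction with eigenvalue $\mu^4$, $\mu>0$, then
$\phi'(l)\neq0$ and
\[
-S\phi(l)/\phi'(l)\asymp\mu^2 .
\]
\end{Lem}
\begin{proof}
In the variable $s=\mu(l-x)\in[0,\mu l]$, the eigenvalue equation is
$dY/ds=MY$, where
\[
Y=\begin{pmatrix}\phi\\-\phi'/\mu\\ \si\phi''/\mu^2\\-S\phi/\mu^3\end{pmatrix},
\qquad
M=\begin{pmatrix}0&1&0&0\\0&0&1/\si&0\\0&q/\mu^2&0&1\\ \rho&0&0&0\end{pmatrix}.
\]
Let $P$ be the cyclic permutation matrix obtained from $M$ by setting
$\rho=\si=1$ and $q=0$. Then $J=I+P+P^2+P^3$ is the matrix of ones. Since
$\mu\geq\mu_1$, we have $cP\leq M\leq CJ$ entrywise. Comparing Picard series
term by term, we see that the transfer matrix $U$ of the system satisfies,
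again entrywise,
\[
e^{c(s-s_0)P}\leq U(s,s_0)\leq e^{C(s-s_0)J},\qquad 0\leq s_0\leq s\leq\mu l .
\]
Put $\delta=\mu_1l\leq\mu l$. All entries of $e^{c\delta P}$ are positive, so
those of $U(\delta,0)$ lie in an interval $[\alpha,\beta]\subset(0,\infty)$
that does not depend on $\mu$. The first row of $U(\mu l,\delta)$ is
nonnegative, with some sum $p\geq1$. Hence the first row $(r_1,\dots,r_4)$ of
$U(\mu l,0)=U(\mu l,\delta)U(\delta,0)$ has its entries in
$[\alpha p,\beta p]$, and so $r_2/r_4\in[\alpha/\beta,\beta/\alpha]$.

The boundary conditions $Y_1(0)=Y_3(0)=Y_1(\mu l)=0$ give
$r_2Y_2(0)+r_4Y_4(0)=0$, that is,
\[
S\phi(l)=-(r_2/r_4)\,\mu^2\phi'(l).
\]
If $\phi'(l)$ were zero, we would get $Y(0)=0$ and then $\phi\equiv0$.
\end{proof}

The second lemma bounds the product, and it allows approximate eigenfunctions.

\begin{Lem}\label{prod}
For all sufficiently large $n$, and all
$v\in\operatorname{span}(\Phi_1,\dots,\Phi_n)$ with $\|v\|=1$,
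\[
c\mu_n^4-C\mu_n\varepsilon\ \leq\ -v'(l)\,Sv(l)\ \leq\
C\mu_n^4+C\mu_n\varepsilon,\qquad\text{where }\varepsilon=\|\cA v-\la_nv\| .
\]
\end{Lem}
\begin{proof}
From $a(v,v)\leq\la_n$ and $\int_0^lv'^2=-\int_0^lvv''$ we get
\begin{equation}\label{size}
\|v''\|\leq C\mu_n^2,\qquad \|v'\|\leq C\mu_n .
\end{equation}
Choose $K>0$ with $|\rho'|\leq K\rho$ and $|\si'|\leq K\si$, and let
$h(x)=e^{Kx}-1$. Since $h'=Kh+K$, we have $(\rho h)'\geq K\rho$ and
$3\si h'-\si'h\geq0$. Therefore
\[
Q:=\int_0^l\Big(\la_n(\rho h)'v^2+(3\si h'-\si'h)\,v''^2\Big)dx
\quad\text{satisfies}\quad K\mu_n^4\leq Q\leq C\mu_n^4 .
\]
We multiply $\rho(\cA v-\la_nv)=(Sv)'-\la_n\rho v$ by $2hv'$ and integrate by
parts, as \eqref{reg} permits. Both $v$ and $m=\si v''$ vanish at the two
ends, and $h(0)=0$. Hence
\begin{align*}
2\int_0^l(Sv)'hv'&=2h(l)v'(l)Sv(l)-2\int_0^lm'(hv')'+2\int_0^lqv'(hv')',\\
-2\int_0^lm'(hv')'&=2\int_0^lm(h'v')'+\int_0^l\Big(\frac h\si\Big)'m^2
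=2\int_0^lh''mv'+\int_0^l(3\si h'-\si'h)\,v''^2,\\
-2\la_n\int_0^l\rho hvv'&=\la_n\int_0^l(\rho h)'v^2 .
\end{align*}
Together these give
\[
-2h(l)\,v'(l)Sv(l)=Q+2\int_0^lv'\Big(h''m+q(hv')'-h\rho(\cA v-\la_nv)\Big)dx .
\]
By \eqref{size} and the Cauchy--Schwarz inequality, the last integral is at
most $C\mu_n^3+C\mu_n\varepsilon$ in absolute value. For large $n$ the term
$C\mu_n^3$ is absorbed by $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spec}]
By Lemma \ref{quot}, the linear form $\phi\mapsto\phi'(l)$ is injective on
each eigenspace. So the eigenvalues are simple and $b_n\neq0$, and it is
enough to prove the two estimates for large $n$.

Take $v=\Phi_n$, for which $\varepsilon=0$. The two lemmas give
\[
\mu_n^2b_n^2\asymp-\Phi_n'(l)\,S\Phi_n(l)\asymp\mu_n^4,
\]
which is the first estimate. Next take a unit vector
$v\in\operatorname{span}(\Phi_{n-1},\Phi_n)$ with $v'(l)=0$. Lemma \ref{prod}
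now gives
\[
c\mu_n^3\leq\varepsilon\leq\la_n-\la_{n-1}\leq2\mu_n^2(\om_n-\om_{n-1}),
\]
which is the second.
\end{proof}

\section{Exact Controllability of the Linear Problem}
Formula \eqref{duh} turns the control problem into a moment problem, which we
solve first. Put $\om_0=0$ and $\om_{-n}=-\om_n$.

\begin{Prop}\label{mom}
For every $T>0$, the map
\[
\cM:L^2(0,T;\C)\to\ell^2(\Z),\qquad (\cM u)_n=\int_0^Te^{-i\om_nt}u(t)\,dt,
\]
is bounded and has a bounded linear right inverse.
\end{Prop}

We use Haraux's form of Ingham's inequality.

\begin{Lem}[\cite{Ha}; see also {\cite[Chapter 4]{KL}}]\label{ing}
Let $(\nu_n)_{n\in\Z}$ be a strictly increasing real sequence such that
$\nu_{n+1}-\nu_n\to\infty$ as $|n|\to\infty$, and let $T>0$. There are
$C_1,C_2>0$ such that, for all $(\xi_n)\in\ell^2(\Z)$,
\[
C_1\sum_n|\xi_n|^2\leq\int_0^T\Big|\sum_n\xi_ne^{i\nu_nt}\Big|^2dt
\leq C_2\sum_n|\xi_n|^2 .
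\]
\end{Lem}

\begin{proof}[Proof of Proposition \ref{mom}]
By Theorem \ref{spec}, the lemma applies to $(\om_n)$. It says that
$\xi\mapsto\sum\xi_ne^{i\om_nt}$ is bounded and bounded below. The adjoint of
this operator is $\cM$. So $\cM$ is bounded, and $\cM^*(\cM\cM^*)^{-1}$ is a
right inverse.
\end{proof}

\begin{Prop}\label{wp}
For $(y^0,y^1)\in H^1_0\times H^{-1}$, $u\in L^2(0,T)$ and
$f\in C([0,T];H^{-1})$, Problem \eqref{L} has a unique weak solution, and
\[
\max_{[0,T]}\|(y,y_t)\|_{H^1_0\times H^{-1}}\leq
C\big(\|(y^0,y^1)\|_{H^1_0\times H^{-1}}+\|u\|_{L^2(0,T)}
+\|f\|_{L^1(0,T;H^{-1})}\big).
\]
\end{Prop}
\begin{proof}
Only the control term in \eqref{duh} remains to be examined. It equals
$(b_n/\mu_n)\big(\cM(\mathbf 1_{(0,t)}u)\big)_n$. Here $(b_n/\mu_n)$ and $\cM$
are bounded, and $t\mapsto\mathbf 1_{(0,t)}u$ is continuous with values in
$L^2(0,T)$.
\end{proof}

We come to the main theorem. For $f=0$ and the target $(0,0)$ it gives
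\cite[Theorem 4.4]{BB}. The source $f$ and the prescribed integral $\kappa$
are included for use in Section 5.

\begin{Theo}\label{main}
Assume \eqref{H} and let $T>0$. For all
$(y^0,y^1),(y^0_T,y^1_T)\in H^1_0\times H^{-1}$, $f\in C([0,T];H^{-1})$ and
$\kappa\in\R$, there is a control $u\in L^2(0,T)$ with $\int_0^Tu\,dt=\kappa$
for which the weak solution of \eqref{L} satisfies
\[
y(T)=y^0_T,\qquad y_t(T)=y^1_T .
\]
It can be chosen to depend linearly and continuously on these data.
\end{Theo}
\begin{proof}
Let $z^0,z^T\in\ell^2$ be the images of the two states under \eqref{iso}.
Define $\xi_0=\kappa$ and
\[
\xi_n=\frac{\mu_n}{b_n}\Big(e^{-i\om_nT}z^T_n-z^0_n
-\int_0^Te^{-i\om_ns}\frac{f_n(s)}{\mu_n}\,ds\Big),\qquad
\xi_{-n}=\overline{\xi_n}\qquad(n\geq1).
\]
Since $(\mu_n/b_n)$ is bounded, $\xi\in\ell^2(\Z)$ is a bounded real-linear
function of the data. The right inverse of $\cM$ provides $u$ with
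$\cM u=\xi$. By the symmetry of $\xi$ we also have $\cM\bar u=\xi$, so we may
replace $u$ by its real part. Then $\int_0^Tu\,dt=\kappa$, and \eqref{duh}
gives $z(T)=z^T$.
\end{proof}

\begin{Rem}\label{obs}
Let $\psi$ solve \eqref{L} with $u=0$, $f=0$ and finitely many modes, and let
$z$ be the image of $(\psi,\psi_t)$ under \eqref{iso}. Then
$\psi_x(t,l)=\sum(b_n/\mu_n)\operatorname{Im}(z_n(0)e^{i\om_nt})$. So Theorem
\ref{spec} and Lemma \ref{ing} also yield the observability estimate of
\cite[Proposition 4.1]{BB},
\[
\int_0^T|\psi_x(t,l)|^2dt\asymp\|(\psi(0),\psi_t(0))\|^2_{H^1_0\times H^{-1}} .
\]
Moreover, \eqref{modes} holds if and only if, for all such $\psi$ and all $t$,
\[
\Big[\langle\rho y_t,\psi\rangle-\langle\rho\psi_t,y\rangle\Big]_0^t
=\int_0^t\big(u(s)\psi_x(s,l)+\langle\rho f,\psi\rangle\big)ds .
\]
Both relations extend by density to every free solution $\psi$ with data in
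$H^1_0\times H^{-1}$. Our weak solutions are therefore the solutions by
transposition.
\end{Rem}

\section{Local Controllability of the Nonlinear Problem}
We finish with \cite[Theorem 5.1]{BB}, again under the weaker assumption
\eqref{H}.

\begin{Theo}\label{nonlin}
Assume \eqref{H} and let $T>0$. There is $r>0$ with the following property. If
$(y^0,y^1)$ and $(y^0_T,y^1_T)$ have norm less than $r$ in $\cH\times H^1_0$,
then for some $u\in H^1(0,T)$ Problem \eqref{NL} has a unique solution
$y\in C([0,T];\cH)\cap C^1([0,T];H^1_0)$, and this solution satisfies
$y(T)=y^0_T$ and $y_t(T)=y^1_T$.
\end{Theo}

The linear result needed for this is obtained by applying Theorem \ref{main}
to the velocity.

\begin{Prop}\label{smooth}
Let $d=(y^0,y^1,y^0_T,y^1_T)\in(\cH\times H^1_0)^2$ and
$f\in C^1([0,T];H^{-1})$. There are
\[
u\in H^1(0,T),\qquad
y\in C([0,T];\cH)\cap C^1([0,T];H^1_0)\cap C^2([0,T];H^{-1}),
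\]
depending linearly and continuously on $(d,f)$, such that $y_{tt}+\cA y=f$ and
$\cB y=u$ on $[0,T]$, and $(y(0),y_t(0),y(T),y_t(T))=d$.
\end{Prop}
\begin{proof}
Theorem \ref{main}, with the source $f_t$, gives a control $g\in L^2(0,T)$ and
a weak solution $w$ such that $\int_0^Tg\,dt=\cB y^0_T-\cB y^0$ and
\[
(w,w_t)(0)=\big(y^1,f(0)-\cA y^0\big),\qquad
(w,w_t)(T)=\big(y^1_T,f(T)-\cA y^0_T\big).
\]
Set $y(t)=y^0+\int_0^tw\,ds$ and $u(t)=\cB y^0+\int_0^tg\,ds$. The function
$\ddot y_n+\la_ny_n-b_nu-f_n$ has zero derivative by the equation for $w_n$,
and it vanishes at $t=0$ by \eqref{greenn}. Thus it vanishes on $[0,T]$.

By Lemma \ref{ell}, there is $v\in C([0,T];\cH)$ with $\cA v=f-w_t$ and
$\cB v=u$. Formula \eqref{greenn} gives
$\la_nv_n=f_n-\ddot y_n+b_nu=\la_ny_n$ for all $n$, so $y=v$. At $t=T$ we
obtain $(\cA,\cB)y(T)=(\cA,\cB)y^0_T$, and hence $y(T)=y^0_T$. The other three
end values hold by construction. Each step is linear and bounded, by Theorem
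\ref{main}, Proposition \ref{wp} and Lemma \ref{ell}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonlin}]
Denote by $G(d,f)$ the function $y$ of Proposition \ref{smooth}, and let
$X=C^1([0,T];H^1_0)$. Since $H^1_0$ is an algebra, multiplication is bounded
from $X\times X$ to $X$. Also, $\rho^{-1}\partial_x^2$ is bounded from $X$ to
$C^1([0,T];H^{-1})$. Hence
\[
F(y)=G\big(d,-\rho^{-1}(y^2)_{xx}\big)
\]
maps $X$ to itself, and for some $k>0$ independent of $d$ and $r$,
\[
\|F(y)\|_X\leq k\big(r+\|y\|_X^2\big),\qquad
\|F(y)-F(\tilde y)\|_X\leq k\|y+\tilde y\|_X\|y-\tilde y\|_X .
\]
With $R=1/(4k)$ and $r=R^2$, the map $F$ is a contraction of the closed ball
of radius $R$ in $X$. By Proposition \ref{smooth}, its fixed point lies in
$C([0,T];\cH)$, solves \eqref{NL} with a control $u\in H^1(0,T)$, and reaches
the target.

If $\tilde y$ is another solution with the same initial data and control, then
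\eqref{duh}, applied to the difference, gives
\[
\|(y-\tilde y)(t)\|_{H^1_0}\leq
C\int_0^t\|y+\tilde y\|_{H^1_0}\|y-\tilde y\|_{H^1_0}\,ds .
\]
Gronwall's lemma shows that $\tilde y=y$.
\end{proof}

\end{document}
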